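\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Herm}{\mathrm{Herm}}
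\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\conv}{conv}

\title{Classification of matrix groups with a benign\\ Brockett cost function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the orthogonal and the symplectic groups, the Brockett cost function
$\tr(NX^TMX)$ has no local nonglobal minimizers. We determine all closed,
connected, irreducible subgroups of $\SL(n,\R)$ that have this property for all
positive-definite $M$ and $N$. They are the special linear, the
pseudo-orthogonal and the symplectic groups, the complex matrices with
determinant of modulus one, and two exceptional groups in dimension four. On
every other such subgroup, local nonglobal minimizers exist for an open set of
data. The Hermitian version of the problem is settled as well, except for three
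groups in dimension four. For $n\neq4$, the answer is the same over both fields:
a proper irreducible subgroup has the property exactly when it is a symmetric
subgroup. The classification contains three trace minimization principles whose
optimal value is a geometric mean instead of a sum.
\end{abstract}

\section{Introduction}\label{sec:intro}
A well-known theorem of Brockett \cite{Bro91} turns the diagonalization of a
real symmetric matrix $M$ into a problem that local optimization can solve. If
$N$ is diagonal with distinct entries, then the stationary points of
\begin{equation}\label{eq:cost}
 f(X)=f_{M,N}(X)=\tr(NX^*MX)
\end{equation}
on the orthogonal group are the eigenvector matrices of $M$, and each local
minimizer is global. Son \cite{Son25} recently obtained the counterpart for
Williamson's decomposition \cite{Wil36} of a positive-definite matrix. With a
suitable diagonal weight, the stationary points of \eqref{eq:cost} among
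symplectic matrices are formed by symplectic eigenvectors, and the minimum pairs
large weights with small symplectic eigenvalues. Again local minimizers are
global, a spectral gap being assumed when $X$ is rectangular.

One of these two groups is compact and the other is not, which suggests a
general principle. Let us call a matrix group $G$ \emph{benign} if, for all
positive-definite $M$ and $N$, every local minimizer of \eqref{eq:cost} on $G$
is global. This paper asks which groups are benign.

The question arises whenever a structure-preserving transformation is computed
by trace minimization. The function \eqref{eq:cost} is also the mean energy of a
particle distribution after a linear map \cite{UBQF25}, and an objective of
quantum control when $G$ is a subgroup of the unitary group \cite{DHKS08}. Up to
constants, it is the negative log-likelihood of the Gaussian model with
precision matrices $X^*MX$, $X\in G$, and sample covariance $N$.

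Positive results have been found one group at a time. Minimal values are known
for indefinite Hermitian constraints \cite{KV95,LWZL23,LL24}, for the symplectic
constraint \cite{BJ15,Hir06,SAGS21,Son25,UBQF25}, and for the special linear
group \cite{UBQF25}. If $G$ is closed under conjugate transposition and one of
the two matrices is the identity, the problem is geodesically convex, see, e.g.,
\cite{AKRS21}. This argument is lost when both matrices are arbitrary. The
closest classification that we know concerns compact groups. Linear functions on
orbits of isotropy representations of symmetric spaces have no local nonglobal
minimizers \cite{DKV83}, and Gorodski and Thorbergsson \cite{GT03} classified
the irreducible representations with the stronger property of tautness. Here the
group need not be compact, and its action on symmetric matrices is in general
reducible.

We give a complete answer for closed, connected, irreducible groups of real
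matrices with determinant one. Our results are (i) a proof that
\[
 \SL(n,\R),\qquad \SO_0(p,q),\qquad \Sp(2m,\R),\qquad
 \{X\in\C^{m\times m}:|\det X|=1\}\subset\SL(2m,\R)
\]
are benign, and so are $\SU(2)$ and $\SL(2,\C)$ acting on $\R^4$; (ii) a proof
that every other group in this class has local nonglobal minimizers for an open
set of pairs $(M,N)$; and (iii) the corresponding classification for complex
matrices and Hermitian data, in which three groups in dimension four remain
undecided. The main contribution is the converse (ii) and its complex version.
To our knowledge, the trace formula for the fourth family, its two complex
analogues, and the two exceptional cases are also new.

Section~\ref{sec:prelim} lists the groups and collects the tools.
Section~\ref{sec:main} proves the positive results and then the converse, which
are combined in Thm.~\ref{thm:main}. Section~\ref{sec:concl} states what remains
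open.

\paragraph{Notation} The field $\F$ is $\R$ or $\C$, and $n\geq2$. We write
$X^T$ and $X^*$ for the transpose and the conjugate transpose, and $\|X\|$ for
the Frobenius norm. The real vector space of Hermitian matrices in
$\F^{n\times n}$ is $\Herm$, so for $\F=\R$ it consists of the symmetric
matrices. The matrices $M,N\in\Herm$ are always positive definite. We put
$I_{p,q}=\diag(I_p,-I_q)$ with $p+q=n$, and
$J=\left[\begin{smallmatrix}0&I_m\\-I_m&0\end{smallmatrix}\right]$ for $n=2m$.
Finally, $\Pf$ is the Pfaffian, $\conv$ the convex hull, and $\iu=\sqrt{-1}$.

\section{Preliminaries}\label{sec:prelim}
Throughout, $G$ is a closed, connected, real Lie subgroup of $\SL(n,\F)$ with
Lie algebra $\fg$. It is \emph{irreducible} if it has no invariant
$\F$-subspace other than $0$ and $\F^n$. A point $X\in G$ is
\emph{second-order stationary} if, for every $Z\in\fg$, the function
$t\mapsto f(Xe^{tZ})$ has zero first derivative and nonnegative second
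derivative at $t=0$. Since $f$ is coercive, it attains its minimum on $G$.
Therefore, if all second-order stationary points have the same value, they are
all global minimizers. The identity
\begin{equation}\label{eq:conj}
 f_{M,N}(SXS^{-1})=f_{S^*MS,\;S^{-1}NS^{-*}}(X)
\end{equation}
shows that our question depends only on the conjugacy class of $G$.

The following groups make up the answer.
\begin{itemize}
\item[(A)] The group $\SL(n,\F)$.
\item[(B)] The identity component of
$\{X\in\SL(n,\F):X^\star\Omega X=\Omega\}$. For $\F=\R$, we take $\star=T$ and
$\Omega=I_{p,q}$ or $J$, which gives $\SO_0(p,q)$ and $\Sp(2m,\R)$. For $\F=\C$,
we take $(\Omega,\star)=(I_{p,q},*)$, $(I,T)$ or $(J,T)$, which gives
$\SU(p,q)$, $\SO(n,\C)$ and $\Sp(2m,\C)$.
\item[(C)] The group $\{X\in\SL(n,\F):\sigma(X)=X\}$, where
$\sigma(X)=\tau X\tau^{-1}$. For $\F=\R$, we take $\tau x=Jx$, which gives the
complex $m\times m$ matrices with determinant of modulus one. For $\F=\C$, we
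take $\tau x=\bar x$ or $\tau x=J\bar x$, which gives $\SL(n,\R)$ and the
quaternionic group $\SL(m,\mathbb H)$.
\item[(D)] For $\F=\R$ and $n=4$, the groups $\SU(2)$ and $\SL(2,\C)$ acting on
$\C^2=\R^4$.
\end{itemize}

For type (B), call two indices \emph{interchangeable} if they belong to the same
block of $I_{p,q}$ (where $I=I_{n,0}$), or if $\Omega=J$ and both are at most
$m$. The next statement combines Williamson's theorem, the spectral theorem, and
the unitary congruence normal forms of complex symmetric and skew-symmetric
matrices, applied to $(M^{-1/2})^\star\Omega M^{-1/2}$.

\begin{theorem}[\cite{HJ13,Wil36}]\label{thm:normal}
For each $(\Omega,\star)$ in {\rm(B)}, there is $S\in\F^{n\times n}$ with
$S^\star\Omega S=\Omega$ and $S^*MS=\diag(d_1(M),\ldots,d_n(M))$, where
$d_{m+j}(M)=d_j(M)$ if $\Omega=J$. The numbers $d_j(M)$ are unique up to
permutations of interchangeable indices.
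\end{theorem}

We also use a classical result that goes back to \'E.~Cartan.

\begin{theorem}[\cite{GQS67}]\label{thm:rankone}
Let $m\geq2$. An irreducible complex Lie subalgebra of $\mathfrak{gl}(m,\C)$
that contains a matrix of rank one is conjugate to $\fl$ or to $\fl+\C I$, where
$\fl$ is $\mathfrak{sl}(m,\C)$ or, for even $m$, $\mathfrak{sp}(m,\C)$.
\end{theorem}

Next, we recall some structure theory, see \cite{Kna02}. If $G$ is irreducible,
then $\fg$ is reductive, and its center is zero or, for $\F=\R$, spanned by a
complex structure. By Mostow's theorem \cite{Mos55}, a conjugate of $G$ is closed
under $X\mapsto X^*$. For such a group, $\fg=\fk\oplus\fp$, where $\fk$ and
$\fp$ consist of the skew-Hermitian and the Hermitian elements. Let $\T$ be a
maximal torus in the group of unitary elements of $G$, with Lie algebra $\ft$
and dimension $r$. We have $r\geq1$, since otherwise $\fg=\fp$ would be a
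commuting family of Hermitian matrices. The centralizer of $\ft$ in $\fg$ is
$\ft\oplus\fa$ with $\fa\subset\fp$. It is abelian, because $[\fa,\fa]$ lies in
$\ft$ and is orthogonal to $\ft$. Hence it is a Cartan subalgebra.

We regard weights of $\T$ as linear forms on $\iu\ft$ and identify them with
elements of $\iu\ft$ through the inner product $(\mu,\nu)=\tr(\mu\nu)$. Let
$\Delta$ be the set of weights on $\C^n$, with weight spaces $V_\mu$ of
dimension $m_\mu$. If $\F=\R$, then $m_{-\mu}=m_\mu$. Let $\fs$ be the complex
span of $\fg$ in $\C^{n\times n}$. The torus acts by conjugation on the complex
spans of $\fk$, $\fp$, $\fg$ and $\Herm$, and we denote their weight spaces by
$\fk_\alpha$, $\fp_\alpha$, $\fs_\alpha=\fk_\alpha+\fp_\alpha$ and
$\calH_\alpha$. A \emph{root} is a weight $\alpha\neq0$ with $\fs_\alpha\neq0$.
The multiplicity of $\alpha$ in $\fg\otimes_\R\C$ is
$\dim\fk_\alpha+\dim\fp_\alpha$, and $\calH_\alpha\neq0$ exactly when
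$\alpha\in\Delta-\Delta$.

We close with two elementary facts. The second is a weighted version of the
twisted states of a ring of coupled oscillators, cf.\ \cite{WSG06}.

\begin{lemma}\label{lem:tech}
\leavevmode
\begin{itemize}
\item[i)] If $\alpha$ is a root, then $\dim\fk_\alpha\leq1$ and
$\dim\fp_\alpha\leq1$. Moreover, $2(\mu,\alpha)/(\alpha,\alpha)$ is an integer
for all $\mu\in\Delta$, the reflection in $\alpha^\perp$ preserves $\Delta$ with
multiplicities, and $m_0\geq m_\alpha$.
\item[ii)] Let $k_1,\ldots,k_s$ be positive integers with sum $k\geq3$, and let
$\gamma=5\pi/12$. On the group
$\Theta=\{\theta\in(\R/2\pi\mathbb Z)^s:\sum_jk_j\theta_j=0\}$, the function
\[
 \psi(\theta)=-\sum_{j=1}^sk_j\cos(\theta_j+\gamma)
\]
has a strict local minimum at $0$ and a smaller value at
$\theta_1=\cdots=\theta_s=-2\pi/k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $E,E'$ both lie in $\fk_\alpha$ or both in $\fp_\alpha$. Then $[E',E^*]$
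lies in $\fk_0$, which is the complex span of $\ft$. Pairing with $\iu\ft$ gives
$[E',E^*]=\tr(E'E^*)\,\alpha$. For $E\neq0$, the matrices $E$, $E^*$, $\alpha$
thus span a copy of $\mathfrak{sl}(2,\C)$, whose action on $\C^n$ yields the
assertions about $\Delta$. If $\tr(E'E^*)=0$, then $E'$ has positive weight and
is annihilated by the lowering operator $[E^*,\cdot\,]$, so $E'=0$.

For ii), the gradient of $\psi$ at $0$ is $(k_j\sin\gamma)_j$, which is normal
to $\Theta$, and the Hessian $\diag(k_j\cos\gamma)$ is positive definite. The
comparison of values follows from $|\gamma-2\pi/k|<\gamma$.
\end{proof}

\section{Main results}\label{sec:main}
We first show that the groups (A)--(D) are benign. We then develop a test that
produces local nonglobal minimizers and apply it to the other groups.

The first proposition is largely known \cite{Bro91,LWZL23,Son25,UBQF25}. We
include a short proof that covers all cases and all multiplicities.

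\begin{proposition}\label{prop:forms}
If $G$ is of type {\rm(A)} or {\rm(B)}, then every second-order stationary point
is a global minimizer. The minimum is $n\det(MN)^{1/n}$ for type {\rm(A)}. For
type {\rm(B)}, it is $\sum_{j=1}^nd_j(M)d_j(N)$, where the two lists are
oppositely ordered on each class of interchangeable indices.
\end{proposition}
\begin{proof}
Replacing $N$ by $XNX^*$ moves a given second-order stationary point $X$ to $I$
and does not change the stated values. Stationarity then reads
$\re\tr(NMZ)=0$ for all $Z\in\fg$. For type (A), this makes $NM$ scalar, which
gives the value.

For type (B), it says that $NM$ is self-adjoint for the form $\Omega$. (In the
case of $\SU(p,q)$, note that the equation also holds for $Z=\iu I$.) The matrix
$NM$ is self-adjoint for the inner product $M$ as well. Its eigenspaces are thus
mutually orthogonal for both forms. Applying Thm.~\ref{thm:normal} on each of
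them, we obtain $S$ with $S^\star\Omega S=\Omega$ such that
\[
 S^*MS=\diag(d_j),\qquad
 S^{-1}NS^{-*}=(S^{-1}NMS)(S^*MS)^{-1}=\diag(\nu_j)
\]
are both in normal form. Since $S^{-*}$ also preserves $\Omega$, the $\nu_j$ are
the numbers $d_j(N)$. Let $R(t)$ be the rotation by the angle $t$ in two
interchangeable coordinates $i,j$, repeated in the coordinates $m+i,m+j$ if
$\Omega=J$. Then $SR(t)S^{-1}\in G$ and
\[
 f(SR(t)S^{-1})=f(I)-\rho\,(d_i-d_j)(\nu_i-\nu_j)\sin^2t,
 \qquad\rho\in\{1,2\}.
\]
The second-order condition forces $(d_i-d_j)(\nu_i-\nu_j)\leq0$, which
determines the value.
\end{proof}

For type (C), put $M_+=(M+\sigma(M))/2$ and $N_+=(N+\sigma(N))/2$, and define
$A,B\in\Herm$ by
\[
 M=M_+^{1/2}(I+A)M_+^{1/2},\qquad N=N_+^{1/2}(I-B)N_+^{1/2}.
\]
Then $\sigma(A)=-A$ and $\sigma(B)=-B$. The eigenvalues
$a_1\leq\cdots\leq a_n$ of $A$ and $b_1\leq\cdots\leq b_n$ of $B$ are therefore
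symmetric about zero and lie in $(-1,1)$.

\begin{proposition}\label{prop:algebra}
If $G$ is of type {\rm(C)}, then every second-order stationary point is a global
minimizer, and
\begin{equation}\label{eq:newformula}
 \min_{X\in G}\tr(NX^*MX)
 =n\Big(\det(M_+N_+)\prod_{j=1}^n(1-a_jb_j)\Big)^{1/n}.
\end{equation}
The only modification occurs when $\tau x=\bar x$, $n=2m$ and
$\Pf(\iu A)\Pf(\iu B)<0$. In that case, $b_m$ and $b_{m+1}$ are interchanged in
\eqref{eq:newformula}.
\end{proposition}
\begin{proof}
Let $\kappa=\det(M_+N_+)^{1/n}$. The substitution
$Y=\kappa^{-1/2}M_+^{1/2}XN_+^{1/2}$ maps $G$ onto itself. Since $\re\tr$ is
$\sigma$-invariant, the terms that contain only one of $A$ and $B$ vanish, and
\[
 f(X)=\kappa\,g(Y),\qquad g(Y)=\|Y\|^2-\tr(BY^*AY).
\]
Let $Y$ be second-order stationary. The $\sigma$-fixed matrix $Y^*Y-BY^*AY$ is
then orthogonal to $\fg$, so
\begin{equation}\label{eq:statC}
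 Y^*Y-BY^*AY=cI,\qquad c=g(Y)/n>0.
\end{equation}
In particular, $BY^*AY$ is Hermitian, so $B$, $Y^*AY$ and $Y^*Y$ commute with one
another. Write the polar decomposition as $Y=UP$, with $U,P\in G$. Replacing $A$
by $U^*AU$ changes neither its eigenvalues nor the Pfaffian in the statement. We
may therefore assume that $Y=P$ and that $A,B,P$ commute. Now
\eqref{eq:statC} gives
\[
 P^2(I-AB)=cI,\qquad c=\det(I-AB)^{1/n}.
\]

It remains to find how the eigenvalues of $A$ and $B$ are paired. The
second-order condition is
\[
 Q(Z):=c^{-1}g(PZ)+\re\tr(Z^2)\geq0\qquad\mbox{for all }Z\in\fg.
\]
Suppose that $x,y$ are unit common eigenvectors of $(A,B)$ whose joint
eigenvalues $(s,t)$ and $(s',t')$ are incomparable in the componentwise order,
that is, $(s-s')(t-t')<0$. Set
\[
 w=\frac{1-st'}{1-st},\qquad w'=\frac{1-s't}{1-s't'},\qquad
 Z_0=\sqrt{w'}\,xy^*-\sqrt w\,yx^*.
\]
A direct calculation gives
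\[
 ww'-1=\frac{(s-s')(t-t')}{(1-st)(1-s't')}<0,\qquad
 Q(Z_0)=2ww'-2\sqrt{ww'}<0.
\]
The matrix $Z=Z_0+\sigma(Z_0)$ lies in $\fg$. Here
$\sigma(xy^*)=(\tau x)(\tau y)^*$, and $\tau$ reverses the sign of joint
eigenvalues, so $Q(\sigma(Z_0))=Q(Z_0)$. In modulus, each cross term in $Q(Z)$
is a multiple of $|x^*\tau x|\,|y^*\tau y|$ or of $|y^*\tau x|^2$. The first
product vanishes, because at least one of the two joint eigenvalues is nonzero.
Hence $Q(Z)=2Q(Z_0)<0$ if $y\perp\tau x$. If $y=\tau x$ and $\tau^2=-I$, then
$\sigma(Z_0)=Z_0$, and again $Q(Z)<0$.

Thus two joint eigenvalues can be incomparable only if $\tau x=\bar x$ and they
form an opposite pair $\pm(s,t)$ of multiplicity one with $st<0$. If there is no
such pair, the eigenvalues of $A$ and $B$ are paired in the same order, which is
\eqref{eq:newformula}. If there is one, every other joint eigenvalue is
comparable with both of its members. It is then at least $(|s|,|t|)$ or at most
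$-(|s|,|t|)$. So $n$ is even, and the pairing is the sorted one with $b_m$ and
$b_{m+1}$ interchanged. For $\tau x=\bar x$ and even $n$, the number
$\Pf(\iu A)\Pf(\iu B)$ is the product of the numbers $st$ over the $m$ opposite
pairs. It is negative exactly in the second situation. Hence the value is the
same at all second-order stationary points.
\end{proof}

\begin{remark}
For $\F=\R$, the $m$ largest $a_j$ are the circularity coefficients of a complex
random vector with real covariance matrix $M$ \cite{EK06}. Take
$N=\diag(I-\Lambda,I+\Lambda)$, where $\Lambda$ is diagonal with distinct
entries in $(0,1)$. By \eqref{eq:statC}, every stationary point makes $X^TMX$
commute with $N$, hence diagonal. So \eqref{eq:cost} computes the normal form
behind these coefficients in a single optimization, as it does for symplectic
eigenvalues in \cite{Son25}.
\end{remark}

The two groups of type (D) need a different argument.

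\begin{proposition}\label{prop:exceptional}
If $G$ is of type {\rm(D)}, then every second-order stationary point is a global
minimizer.
\end{proposition}
\begin{proof}
The group $\SU(2)$ is a sphere in a four-dimensional space of matrices. On it,
$f$ is a Rayleigh quotient, and the claim follows.

Let $G=\SL(2,\C)$. By Takagi's factorization, complex changes of basis on the
two sides bring the data to the form
\[
 M=\diag(1+a_1,1+a_2,1-a_1,1-a_2),\quad N=\diag(1-b_1,1-b_2,1+b_1,1+b_2)
\]
with $a_i,b_j\in[0,1)$. The problem becomes that of minimizing
\[
 g(Y)=\sum_{i,j=1}^2\big(|Y_{ij}|^2-a_ib_j\re Y_{ij}^2\big)
 \quad\mbox{over }Y\in\C^{2\times2}\mbox{ with }\det Y=\zeta,
\]
for a fixed $\zeta\neq0$. At a second-order stationary point $Y$, there is a
multiplier $\lambda\in\C$ such that the real quadratic form
$q(Z)=g(Z)-2\re(\lambda\det Z)$ has $Y$ in its kernel and is nonnegative on the
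tangent space. We have $\lambda\neq0$ because $g(Y)>0$. The tangent space and
$Y$ together span a real hyperplane, so $q$ has at most one negative eigenvalue.
If it has none, then $g(Z)\geq2\re(\lambda\zeta)=g(Y)$ for all feasible $Z$, and
we are done.

We have $q(Z)=q_1(Z_{11},Z_{22})+q_2(Z_{12},-Z_{21})$, where
\[
 q_l(u,v)=|u|^2-\alpha_l\re u^2+|v|^2-\beta_l\re v^2-2\re(\lambda uv)
\]
and $\alpha_1\beta_1=\alpha_2\beta_2=a_1a_2b_1b_2$. Rescaling real and imaginary
parts turns $q_l$ into $\|x\|^2+\|y\|^2-2x^TC_ly$ on $\R^2\times\R^2$, with
\[
 C_l=\diag(1-\alpha_l,1+\alpha_l)^{-1/2}
 \begin{bmatrix}\re\lambda&-\im\lambda\\-\im\lambda&-\re\lambda\end{bmatrix}
 \diag(1-\beta_l,1+\beta_l)^{-1/2}.
\]
The eigenvalues of the rescaled form are $1\pm s_{l1}$ and $1\pm s_{l2}$, where
$s_{l1}\geq s_{l2}$ are the singular values of $C_l$. The point is that
\begin{equation}\label{eq:same}
 s_{l1}^{-2}+s_{l2}^{-2}=\|C_l^{-1}\|^2
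 =2|\lambda|^{-4}\big(|\lambda|^2+\alpha_l\beta_l\re\lambda^2\big)
\end{equation}
does not depend on $l$.

Suppose that $q_1$ has a negative eigenvalue, that is, $s_{11}>1$. Then $q_2$ is
positive semidefinite, so \eqref{eq:same} is at least $2$, and hence $s_{12}<1$.
Thus $q_1$ is nonsingular, which forces $Y_{11}=Y_{22}=0$. But then every
diagonal matrix is tangent to the constraint at $Y$, so $q_1$ is nonnegative, a
contradiction. The same argument applies to $q_2$.
\end{proof}

We now turn to the converse. A \emph{trap} for a continuous function $\varphi$
on a manifold is a nonempty, relatively compact, open set $O$ such that
\begin{equation}\label{eq:trap}
 \inf\varphi<\min_{\overline O}\varphi<\min_{\partial O}\varphi,
\end{equation}
where $\min\emptyset=+\infty$. A trap contains a local nonglobal minimizer, and
a trap for $f_{M,N}$ remains one under small changes of $M$ and $N$. We call $G$
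\emph{trap-free} if no $f_{M,N}$ has a trap on $G$.

Our first step reduces the problem to a compact subgroup. It is an analogue of
the passage to slice representations in the theory of tautness, cf.\
\cite{GT03}. Let $H$ be the group of unitary elements of $G$, with Lie algebra
$\fh$. Let $W$ be the orthogonal complement of $\{Z+Z^*:Z\in\fg\}$ in $\Herm$.
It is invariant under conjugation by $H$. For this step, $G$ need not be closed
under $X\mapsto X^*$.

\begin{proposition}\label{prop:local}
Let $A,B\in W$, and suppose that $\varphi(X)=\tr(BX^*AX)$ has a trap on $H$.
Then $f_{I+\varepsilon A,\,I+\varepsilon B}$ has a trap on $G$ for all small
$\varepsilon>0$.
\end{proposition}
\begin{proof}
Up to an additive constant, the cost is $\varepsilon^2F_\varepsilon$, where
$F_\varepsilon=\varepsilon^{-2}g+\varepsilon^{-1}\ell+\varphi$ and
\[
 g(X)=\|X\|^2-n,\qquad \ell(X)=\tr\big(A(XX^*-I)\big)+\tr\big(B(X^*X-I)\big).
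\]
Since $\det X=1$, the arithmetic--geometric mean inequality shows that $g\geq0$,
with equality exactly on $H$. Every point of $G$ near $H$ has the form $Ue^Z$,
with $U\in H$ and $Z$ small in a fixed complement of $\fh$ in $\fg$. On this
complement, $Z\mapsto Z+Z^*$ is injective. Moreover,
\begin{align*}
 g(Ue^Z)&=\tfrac12\|Z+Z^*\|^2+O(\|Z\|^3),\\
 \ell(Ue^Z)&=\tr\big((U^*AU+B)(Z+Z^*)\big)+O(\|Z\|^2)=O(\|Z\|^2),
\end{align*}
because $U^*AU+B\in W$. So on each compact set $Q\subset G$, the function
$|\ell|$ is bounded by a multiple of $g$. For small $\varepsilon$, we obtain
$F_\varepsilon\geq g/(2\varepsilon^2)+\varphi$ on $Q$, while
$F_\varepsilon=\varphi$ on $H$. Consequently,
\begin{equation}\label{eq:limit}
 \lim_{\varepsilon\to0}\ \min_QF_\varepsilon=\min_{Q\cap H}\varphi.
\end{equation}

Let $O_H\subset H$ be a trap for $\varphi$. The minimizers of $\varphi$ on
$\overline{O_H}$ form a compact subset of $O_H$. Choose a relatively compact
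open neighborhood $O$ of this subset in $G$ with
$\overline O\cap H\subset O_H$. Applying \eqref{eq:limit} to $Q=H$,
$\overline O$ and $\partial O$ gives \eqref{eq:trap} for $F_\varepsilon$.
\end{proof}

From now on, $G$ is irreducible and closed under $X\mapsto X^*$. For a
positive-definite $S\in\Herm$, let $\fh_S=\{Z\in\fg:Z^*S+SZ=0\}$. We call
$\alpha\neq0$ an \emph{excess weight} of $\T$ if
\[
 \dim\calH_\alpha>\dim\fk_\alpha+\dim\fp_\alpha.
\]
Excess weights come in pairs $\pm\alpha$. In this definition and in the
following test, $\T$ may be any torus of unitary matrices in $G$, maximal or
not.

\begin{proposition}\label{prop:test}
Suppose that $G$ is trap-free and that $\fh_S=\ft$ for some positive-definite
$S$. Then the excess weights, one taken from each pair, are linearly
independent.
\end{proposition}
\begin{proof}
The matrix $S$ commutes with $\T$. By \eqref{eq:conj}, the group
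$S^{1/2}GS^{-1/2}$ is trap-free. Its subgroup $H$ of unitary elements has
identity component $\T$, and $\Herm\cong(\fg/\ft)\oplus W$ as representations of
$\T$. So the excess weights are the nonzero weights of $W$.

Suppose that they are dependent, and take a minimal dependent family
$\alpha_1,\ldots,\alpha_s$ from distinct pairs. After changes of sign,
$\sum_jk_j\alpha_j=0$ with positive integers $k_j$ whose greatest common divisor
is one. Their sum is at least $3$, since otherwise $\alpha_1=0$ or
$\alpha_1=-\alpha_2$. The arguments $\theta_j$ of the corresponding characters
map $\T$ onto the group $\Theta$ of Lem.~\ref{lem:tech}(ii), because both the
image and $\Theta$ are connected of dimension $s-1$.

The space $W$ contains mutually orthogonal planes on which $\T$ acts by rotation
through $\theta_1,\ldots,\theta_s$. Choose the components of $A$ and $B$ in
these planes so that $\tr(AXBX^*)=\psi(\theta(X))$ for $X\in\T$. The preimage of
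a small neighborhood of $0\in\Theta$ is a trap on $\T$, hence on $H$. This
contradicts Prop.~\ref{prop:local}.
\end{proof}

For a maximal torus, the hypothesis on $S$ can fail only in a very special
situation.

\begin{lemma}\label{lem:stab}
Let $\T$ be maximal. Then at least one of the following holds.
\begin{itemize}
\item[a)] We have $\fh_S=\ft$ for all $S$ in a dense open subset of the
positive-definite matrices commuting with $\T$.
\item[b)] The algebra $\fs$ contains a matrix of rank one. In addition,
$\fk_\alpha=\fp_\alpha\neq0$ for some root $\alpha$ if $\F=\C$, and $m_\mu=1$
for some weight $\mu\neq0$ if $\F=\R$.
\end{itemize}
\end{lemma}
\begin{proof}
If $S$ commutes with $\T$, then $\fh_S$ is $\T$-invariant and contains $\ft$.
Its part of weight zero is $\ft$, since $SF+FS=0$ implies $F=0$. Its
complexified part of weight $\alpha\neq0$ is the kernel of
\[
 \fk_\alpha\times\fp_\alpha\ni(E,F)\mapsto[S,E]+SF+FS.
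\]
This map depends linearly on $S$. If it is injective for one $S$, it is
injective for a dense open set of them. For $\fk_\alpha=0$, take $S=I$. Now let
$\fk_\alpha=\C E$, and suppose that $[P,E]\notin\fp_\alpha$ for some
$P\in\Herm$ commuting with $\T$. Then $S=I+\varepsilon P$ works for small
$\varepsilon\neq0$. Indeed, after dividing the first argument by $\varepsilon$,
the map tends to the injective map $(zE,F)\mapsto z[P,E]+2F$. So if a) fails,
there are a root $\alpha$ and a nonzero $E\in\fk_\alpha$ with
\begin{equation}\label{eq:line}
 [P,E]\in\fp_\alpha\quad\mbox{for all }P\in\calH_0,
 \qquad\mbox{where }\dim\fp_\alpha\leq1.
\end{equation}

Let $\F=\C$. Taking $P=\alpha$ gives $\fp_\alpha=\C E$. Then $E$ is an
eigenvector of $[P,\cdot\,]$ for all $P$ that are diagonal in a fixed basis of
weight vectors. So $E$ has a single nonzero entry in this basis, and b) holds.

Let $\F=\R$. The matrix $E$ is skew-symmetric. Write
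$E=\sum_{\mu+\nu=\alpha}E_{\mu\nu}$, where $E_{\mu\nu}$ is a sum of matrices
$uv^T$ with $u\in V_\mu$ and $v\in V_\nu$. For $P\in\calH_0$, we have
$[P,uv^T]=(Pu)v^T-u(Pv)^T$, so $[P,\cdot\,]$ respects this decomposition. For
$\mu\neq0$, we can prescribe $P$ arbitrarily on $V_\mu$ and let it vanish on all
weight spaces other than $V_{\pm\mu}$.

If $E_{\mu\mu}\neq0$, this skew-symmetric matrix has rank at least two. The
matrices $[P,E_{\mu\mu}]=PE_{\mu\mu}+(PE_{\mu\mu})^T$ then span a space of
dimension at least three, contrary to \eqref{eq:line}. Thus $\mu\neq\pm\nu$ for
every nonzero component. Fix one with $\mu\neq0$. The matrices $PE_{\mu\nu}$
span a space of dimension at least $m_\mu$. Hence $m_\mu=1$ and
$E_{\mu\nu}=uv^T$.

Let $P_\xi\in\calH_0$ be the projector onto $V_\xi+V_{-\xi}$. If a nonzero
component of $E$ involved a weight $\xi\notin\{\pm\mu,\pm\nu\}$, then
$[P_\xi,E]$ would be nonzero with vanishing $(\mu,\nu)$-component. It would be
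independent of $[P_\mu,E]$, contrary to \eqref{eq:line}. Therefore
$E=uv^T-vu^T$, and $E+[P_\mu,E]=2uv^T$ belongs to $\fs$.
\end{proof}

The classification now splits according to whether $\fs$ contains a matrix of
rank one. If it does not, the test forces the weights to form a cross-polytope,
and no list of representations is needed.

\begin{proposition}\label{prop:norankone}
If $G$ is trap-free and $\fs$ contains no matrix of rank one, then $G$ is
conjugate to a group of type {\rm(A)--(D)}.
\end{proposition}
\begin{proof}
By Lem.~\ref{lem:stab}, Prop.~\ref{prop:test} applies to a maximal torus. Put
$\Pi=\conv\Delta$ and $D=\Pi-\Pi$. Both polytopes have dimension $r$, because
$\ft$ contains no nonzero scalar matrix. Since $\sum m_\mu\mu=0$, the origin is
interior to $\Pi$.

\emph{Step 1: the excess weights.} A vertex $\delta$ of $D$ has a unique
representation $\delta=\lambda-\lambda'$ with $\lambda,\lambda'\in\Pi$. These
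two points are vertices of $\Pi$, and we call them \emph{partners}. For $\F=\C$,
we have $\dim\calH_\delta=m_\lambda m_{\lambda'}$. For $\F=\R$, we have
$\lambda'=-\lambda$ and $\dim\calH_\delta=m_\lambda(m_\lambda+1)/2$. If $\delta$
were not an excess weight, then $\fs_\delta\neq0$ and $\dim\calH_\delta\leq2$.
This would give $\min(m_\lambda,m_{\lambda'})=1$, and the nonzero elements of
$\fs_\delta$ would have rank one.

So all vertices of $D$ are excess weights. They span $\iu\ft$. By
Prop.~\ref{prop:test}, they are $\pm\delta_1,\ldots,\pm\delta_r$ for some basis
$\delta_1,\ldots,\delta_r$, and there are no other excess weights. Thus every
nonzero $\alpha\in\Delta-\Delta$ that is not a vertex of $D$ is a root and
satisfies
\begin{equation}\label{eq:noexcess}
 \dim\calH_\alpha\leq\dim\fk_\alpha+\dim\fp_\alpha\leq2.
\end{equation}
Each vertex of $\Pi$ has a partner, as one sees by maximizing and minimizing a
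generic linear form. The partner is unique, because the difference of two
distinct vertices of $D$ lies outside $D$. Hence $\Pi$ has $2r$ vertices.

\emph{Step 2: the weights.} Suppose that $\mu\in\Delta$ is neither zero nor a
vertex of $\Pi$. Choose a vertex $\lambda$ with $(\lambda,\mu)\leq0$. Then
$\beta=\lambda-\mu$ is a root. The integers $2(\lambda,\beta)/(\beta,\beta)$ and
$-2(\mu,\beta)/(\beta,\beta)$ are positive and sum to $2$, so both equal $1$.
The reflection in $\beta^\perp$ thus maps $\lambda$ to $\mu$. This is
impossible, since it preserves $\Pi$.

Let $r\geq2$, and let $\lambda\neq\mu$ be vertices that are not partners. Denote
their partners by $\lambda'$ and $\mu'$. The reflection for the root
$\lambda-\mu$ preserves the segment $[\lambda,\mu]$, which is the intersection
of $\Pi$ with a line. So it exchanges $\lambda$ and $\mu$, and therefore also
$\lambda'$ and $\mu'$. It follows that all vertices have the same multiplicity,
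and that $\mu'-\lambda'=k(\lambda-\mu)$ for an integer $k$. Reversing the roles
of the two pairs gives $k=\pm1$. The value $k=-1$ would represent a vertex of
$D$ in two ways. Hence $\lambda+\lambda'=\mu+\mu'$, and this common sum is zero
because $\sum m_\mu\mu=0$.

For $r=1$, the two vertices are also opposite and of equal multiplicity. This is
clear for $\F=\R$. For $\F=\C$, it follows from the reflection in a root, which
exists because $\fg$ is semisimple. In all cases,
\[
 \Delta\setminus\{0\}=\{\pm\lambda_1,\ldots,\pm\lambda_r\},
\]
where the $\lambda_i$ form a basis and all these weights have a common
multiplicity $d$.

\emph{Step 3: the case $r=1$ and $m_0=0$.} Here $\fg\otimes_\R\C$ has at most
four roots with respect to a Cartan subalgebra. Its center comes from $\ft$, and
$r=1$. So $\fg$ is isomorphic to $\mathfrak{so}(2)$, $\mathfrak{su}(2)$,
$\mathfrak{sl}(2,\R)$ or $\mathfrak{sl}(2,\C)$. The irreducible representations
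of these algebras with only two weights have the same images, up to conjugacy,
as the defining ones. The resulting groups all occur in (A)--(D).

\emph{Step 4: the case $r\geq2$ or $m_0>0$.} The weights
$\pm\lambda_i\pm\lambda_j$, $i\neq j$, are roots, and so are $\pm\lambda_i$ if
$m_0>0$. For $\F=\R$, the corresponding spaces $\calH_\alpha$ have dimensions
$d^2$ and $dm_0$. For $\F=\C$, the dimensions are twice as large. Also,
$m_0\geq d$ if $m_0>0$, by Lem.~\ref{lem:tech}(i). So \eqref{eq:noexcess} gives
$d=1$, together with $m_0\leq2$ for $\F=\R$ and $m_0\leq1$ for $\F=\C$. The
weights $\pm2\lambda_i$ are not roots, since nonzero matrices of these weights
have rank one.

Diagonalize the Cartan subalgebra $\fs_0$ of $\fs$. Let $e_{\pm i}$ be its
weight on $V_{\pm\lambda_i}$, and let $\eta_a$, $1\leq a\leq m_0$, be its weights
on $V_0$. A root vector in $\fs_{\lambda_i-\lambda_j}$ is supported on the
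entries $(i,j)$ and $(-j,-i)$. Both are nonzero, since its rank is not one.
Hence
\[
 e_i+e_{-i}=e_j+e_{-j}.
\]
Similarly, a root vector in $\fs_{\lambda_i}$ has nonzero entries both in row
$i$ and in column $-i$. Its root therefore equals both $e_i-\eta_a$ and
$\eta_b-e_{-i}$ for some $a,b$. For $m_0=1$, this gives $e_i+e_{-i}=2\eta_1$.
For $m_0=2$, we have $\F=\R$, the sum $\fk_{\lambda_i}+\fp_{\lambda_i}$ is
direct, and $\dim\fs_{\lambda_i}=2$ by \eqref{eq:noexcess}. There are then two
distinct roots of this form. So $\eta_1\neq\eta_2$, and adding the two roots
gives $e_i+e_{-i}=\eta_1+\eta_2$.

Since traces vanish, the common sum $e_i+e_{-i}$ is zero. The weights of $\fs_0$
are thus $\pm e_i$, supplemented by $0$ if $m_0=1$ and by $\pm\eta_1$ if
$m_0=2$. The roots are $\pm e_i\pm e_j$, $i\neq j$, supplemented by $\pm e_i$ or
by $\pm e_i\pm\eta_1$, respectively. The forms $e_1,\ldots,e_r$, together with
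$\eta_1$ if $m_0=2$, are a basis of the dual of $\fs_0$. These are the roots and
weights of $\mathfrak{so}(n,\C)$ acting on $\C^n$, where $n\geq3$. A semisimple
Lie algebra is determined by its roots and a representation by its weights, so
$\fs$ is conjugate to $\mathfrak{so}(n,\C)$.

For $\F=\R$, the invariant symmetric form is unique up to a factor and can be
taken real. Hence $G$ is conjugate to some $\SO_0(p,q)$. For $\F=\C$, each root
has $\dim\fs_\alpha=1$ and $\dim\calH_\alpha=2$. So \eqref{eq:noexcess} gives
$\fk_\alpha=\fp_\alpha=\fs_\alpha$. The skew-Hermitian and Hermitian parts of any
element of $\fs_\alpha$ then lie in $\fk$ and $\fp$, so $\fs_\alpha\subset\fg$.
The root spaces generate $\fs$, and $G$ is conjugate to $\SO(n,\C)$.
\end{proof}

The groups with a matrix of rank one are few, and three families among them have
to be eliminated.

\begin{proposition}\label{prop:withrankone}
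If $G$ is trap-free and $\fs$ contains a matrix of rank one, then $G$ is
conjugate to a group of type {\rm(A)--(D)}, or $\F=\C$, $n=4$ and $G$ is
conjugate to a real form of $\Sp(4,\C)$.
\end{proposition}
\begin{proof}
Let $\F=\C$. By Thm.~\ref{thm:rankone}, $\fs$ is conjugate to
$\mathfrak{sl}(n,\C)$ or $\mathfrak{sp}(n,\C)$. These algebras are simple and
$\fg\cap\iu\fg$ is an ideal, so $\fg$ is $\fs$ or a real form of $\fs$. The
groups with $\fg=\fs$ and the real forms of $\SL(n,\C)$ all occur in (A)--(C).

Consider a real form of $\mathfrak{sp}(2k,\C)$ with $k\geq3$. Its maximal torus
has rank $k$ and weights $\pm e_1,\ldots,\pm e_k$. The sums
$\fk_\alpha+\fp_\alpha$ are direct, so Lem.~\ref{lem:stab}(a) holds. For
$\alpha=e_i-e_j$, we have $\dim\calH_\alpha=2$ and $\dim\fs_\alpha=1$. Thus
$e_1-e_2$, $e_2-e_3$ and $e_1-e_3$ are dependent excess weights, contrary to
Prop.~\ref{prop:test}.

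Now let $\F=\R$. If $\fs$ is irreducible on $\C^n$, then Thm.~\ref{thm:rankone}
shows that $G$ is $\SL(n,\R)$ or conjugate to $\Sp(n,\R)$. Otherwise, $\R^n$ has
an invariant complex structure, and we regard $\fg$ as a real subalgebra of
$\mathfrak{gl}(m,\C)$ that is irreducible on $\C^m$. In a suitable basis of
$\C^n$, the elements of $\fs$ are
$\diag(Z_1+\iu Z_2,\bar Z_1+\iu\bar Z_2)$ with $Z_1,Z_2\in\fg$. For an element of
rank one, one of the two blocks vanishes. So the ideal $\fg\cap\iu\fg$ of
$\fg+\iu\fg\subset\mathfrak{gl}(m,\C)$ contains a traceless matrix of rank one.
By Thm.~\ref{thm:rankone}, we may assume that
\[
 \fg=\fl\quad\mbox{or}\quad\fg=\fl+\R J,\qquad
 \fl\in\{\mathfrak{sl}(m,\C),\mathfrak{sp}(m,\C)\},
\]
where $J$ generates the complex scalars of modulus one. The algebra
$\mathfrak{sl}(m,\C)+\R J$ is of type (C), and
$\mathfrak{sl}(2,\C)=\mathfrak{sp}(2,\C)$ is of type (D). Two families remain.

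First, let $G=\SL(m,\C)$ with $m\geq3$, so that $H=\SU(m)$. The real-linear maps
$Az=-e^{-\iu\gamma}\bar z$ and $Bz=\bar z$ are symmetric and orthogonal to all
complex-linear maps. Hence they lie in $W$. In terms of the complex matrix
$X\in\SU(m)$,
\[
 \varphi(X)=-2\re\big(e^{\iu\gamma}\tr(XX^T)\big)
 =-2\sum_{j=1}^m\cos(\theta_j+\gamma),
\]
where $e^{\iu\theta_j}$ are the eigenvalues of $XX^T\in\SU(m)$. Apply
Lem.~\ref{lem:tech}(ii) with all $k_j=1$. It shows that
$\{X:\|XX^T-I\|<\rho\}$ is a trap for small $\rho>0$, a smaller value being
taken at $X=e^{-\iu\pi/m}\diag(-1,1,\ldots,1)$. This contradicts
Prop.~\ref{prop:local}.

Second, let $\fl=\mathfrak{sp}(2k,\C)$ with $k\geq2$. Take the maximal torus
$\T$ associated with $\fl$. Its weights on $\C^n$, $n=4k$, are
$\pm e_1,\ldots,\pm e_k$, each of multiplicity two. So Lem.~\ref{lem:stab}(a)
holds for $\fl$, and $\fh_S\cap\fl=\ft$ for generic $S$ commuting with $\T$. A
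generic such $S$ does not commute with $J$, because the $\T$-invariant quadratic
form $\re(z_1z_{k+1})$ changes sign under $z\mapsto\iu z$. From
$[\ft,\fh_S]\subset\fh_S\cap\fl=\ft$, we see that $\fh_S$ centralizes $\ft$.
Thus $\fh_S\subset\ft+\R J+\fa$. Its elements have imaginary spectrum, so they
have no component in $\fa$. As $J\notin\fh_S$, we obtain $\fh_S=\ft$ for both
choices of $\fg$. Finally,
\[
 \dim\calH_{2e_1}=\dim\calH_{2e_2}=3,\qquad\dim\calH_{e_1+e_2}=4,
\]
whereas each of these weights has multiplicity two in $\fg\otimes_\R\C$. They
are dependent excess weights, contrary to Prop.~\ref{prop:test}.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $G$ be a closed, connected, irreducible subgroup of $\SL(n,\F)$, $n\geq2$.
If $\F=\C$ and $n=4$, assume that $G$ is not conjugate to one of the three real
forms of $\Sp(4,\C)$. Then the following statements are equivalent.
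\begin{itemize}
\item[i)] For all positive-definite $M$ and $N$, every second-order stationary
point of $\tr(NX^*MX)$ on $G$ is a global minimizer.
\item[ii)] The group $G$ is benign.
\item[iii)] For a dense set of positive-definite pairs $(M,N)$, every local
minimizer of $\tr(NX^*MX)$ on $G$ is global.
\item[iv)] The group $G$ is conjugate in $\mathrm{GL}(n,\F)$ to a group of type
{\rm(A)}, {\rm(B)}, {\rm(C)} or {\rm(D)}.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly, i) implies ii), and ii) implies iii). Traps persist under small changes
of the data, so iii) makes $G$ trap-free. After a conjugation,
Props.~\ref{prop:norankone} and~\ref{prop:withrankone} give iv). Finally, iv)
implies i) by \eqref{eq:conj} and Props.~\ref{prop:forms},
\ref{prop:algebra} and~\ref{prop:exceptional}.
\end{proof}

\begin{remark}
The traps are not caused by ill-conditioning. If $G$ is closed under
$X\mapsto X^*$, then $S$ in Lem.~\ref{lem:stab}(a) can be taken close to $I$.
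The matrices $M$ and $N$ constructed above are then as close to $I$ as we wish.
\end{remark}

\begin{remark}
Nor can the traps be removed by changing the cost. Let $\Phi$ be a smooth
symmetric function of $n$ positive variables. Assume that its restriction to the
set where their product is one has a nondegenerate local minimum at
$(1,\ldots,1)$. Scale $M$ and $N$ to determinant one, and evaluate $\Phi$ at the
eigenvalues of $NX^*MX$. An example is the squared Riemannian distance between
$X^*MX$ and $N^{-1}$. By symmetry, the new cost equals $c_0+c_1u+O(u^{3/2})$ with
$c_1>0$, where $u=f(X)-n$. In Prop.~\ref{prop:local}, we have
$u=O(\varepsilon^2)$ on $H$, and both inequalities in \eqref{eq:trap} hold with
margins of order at least $\varepsilon^2$. Taking the trap close to $H$ makes
$u$ uniformly small on its closure. It is therefore a trap for the new cost as
well.
\end{remark}

A \emph{symmetric subgroup} of $\SL(n,\F)$ is a connected subgroup whose Lie
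algebra is the fixed algebra of a real-linear automorphism of
$\mathfrak{sl}(n,\F)$ of order two. Up to conjugacy, these are the groups of
types (B) and (C) and certain block-diagonal groups, which are reducible
\cite{Ber57}. Thm.~\ref{thm:main} thus has the following short form.

\begin{corollary}
For $n\neq4$, a closed, connected, irreducible, proper subgroup of $\SL(n,\F)$
is benign if and only if it is a symmetric subgroup.
\end{corollary}

For example, the orthosymplectic group $\SO(2m)\cap\Sp(2m,\R)$ is not benign for
any $m\geq2$, although both groups in the intersection are. Neither are
$\mathrm G_2\subset\SO(7)$, $\mathrm{Spin}(7)\subset\SO(8)$, or the groups of
Kronecker products $\SO(p)\otimes\SO(q)$ with $p,q\geq3$.

\section{Conclusion}\label{sec:concl}
The theorems of Brockett and Son belong to a short list. Among closed,
connected, irreducible real groups with determinant one, four families and two
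exceptional groups are benign. All others have local nonglobal minimizers for an
open set of data. For Hermitian data, the benign groups are $\SL(n,\C)$ and its
irreducible symmetric subgroups, possibly together with the real forms
$\Sp(4,\R)$, $\Sp(1,1)$ and $\Sp(2)$ of $\Sp(4,\C)$. These three pass the test
of Prop.~\ref{prop:test}, and we have not decided whether they are benign.
Reducible groups are not classified here, although Prop.~\ref{prop:local}
applies to them.

\end{document}
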